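# Minimax regret of empirical Bayes data integration for multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes methods for multi-tissue studies pool $n$ regressions on $p$ common predictors through a Gaussian prior with unknown covariance. We ask how much not knowing this covariance can cost. The minimax regret, over all estimators and all prior covariances, is exactly $n(p-n)$ whenever $p\ge 2n+1$. When $p/n\to c$, we express its limit as a variational problem and find two phase transitions. The minimax regret is asymptotic to $p^2/4$ for $4/3\le c\le 2$, and is strictly larger for $c<4/3$. Thus strong low-rank signals are least favorable precisely when $c\ge 4/3$. We also obtain a sharp two-term expansion as $c\to0$. The main tool is a new lower bound on the free Fisher information of a signal-plus-noise matrix.

**Key words:** Efron–Morris estimator, least favorable prior, nonlinear shrinkage, relative savings loss.

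## 1 Introduction

Gene expression studies often regress measurements from several tissues on the same genetic markers. A joint analysis can treat the tissue-specific coefficients as draws from one Gaussian prior. If the prior covariance were known, a linear shrinkage rule would be optimal. In practice it has to be learned from the tissues, whose number is comparable to the number of markers. The resulting excess risk, or regret, is then of the same order as the risk itself.

Efron and Morris (1972, 1976) showed that this regret is the expected relative savings loss of a precision matrix estimator. Their rule has regret at most $p(p+1)$ when $n\ge p+2$, and Matsuda (2024) gives a related oracle inequality for fixed coefficients. Kubokawa and Srivastava (2008) obtained dominance results for $p>n$. Building on Ledoit and Péché (2011) and Ledoit and Wolf (2022), Chakraborty and Xue (2026) found the best rotation invariant rule for each fixed, bounded limiting spectrum. Corresponding formulas for matrix denoising appear in Troiani et al. (2022) and Pourkamali and Macris (2024).

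These results identify good rules, but they do not say how large the unavoidable regret can be or which priors cause it. This matters because the approach is meant to work without sparsity or rank assumptions. Minimax regret is a standard benchmark in nonparametric empirical Bayes (Polyanskiy and Wu, 2021). To our knowledge it has not been determined for the present problem.

In this paper we determine it exactly for $p\ge2n+1$, and in the limit for every aspect ratio. A signal of rank $r$ forces a regret of $r(p-r)$, the number of parameters in its unknown row space. We show that this count, maximized over $r\le\min(n,p)$, is asymptotically the whole answer if and only if $\lim p/n\ge4/3$. The difficult part is to rule out every other spectrum down to that threshold.

Section 2 states the problem and the finite-sample result. Section 3 gives the variational formula and the information inequality. Section 4 evaluates the formula, and Section 5 lists what remains open. Proofs are in the Supplementary Material.

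## 2 Regret of linear shrinkage

Source $j=1,\dots,n$ provides a least squares estimate $\widehat\beta^{(j)}\sim N(\beta^{(j)},Q)$, where $Q=\sigma^2(X^TX)^{-1}$ is known. The coefficients $\beta^{(j)}$ are independent $N(0,Q^{1/2}\Omega Q^{1/2})$ vectors. Multiplying by $Q^{-1/2}$ and stacking rows gives the $n\times p$ model
$$Z=B+E,$$
where the rows of $B$ are independent $N(0,\Omega)$ and $E$ has independent $N(0,1)$ entries. We use the Frobenius loss in these coordinates, which is the in-sample prediction error divided by $\sigma^2$.

Put $\Sigma=I+\Omega$, $C=\Sigma^{-1}$ and $S=Z^TZ/n$. The Bayes rule $Z(I-C)$ has risk $n\operatorname{tr}(I-C)$, so the regret of an estimator $\widetilde B$ is
$$\mathbf R(\widetilde B,\Omega)=\mathbb E\|\widetilde B-B\|_F^2-n\operatorname{tr}(I-C)=\mathbb E\|\widetilde B-Z(I-C)\|_F^2 .$$
If $\widetilde B=Z(I-\widetilde C)$ with $\widetilde C$ symmetric, this is $np$ times the expectation of the relative savings loss $p^{-1}\operatorname{tr}\{(\widetilde C-C)^2S\}$. We study
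$$\mathbf R^*_{n,p}=\inf_{\widetilde B}\sup_{\Omega\succeq0}\mathbf R(\widetilde B,\Omega),$$
where the infimum is over all estimators.

**Theorem 2.1.**

*(a) For every integer $0\le r\le\min(n,p)$, we have $\mathbf R^*_{n,p}\ge r(p-r)$.*

*(b) If $p\ge2n+1$, then $\mathbf R^*_{n,p}=n(p-n)$. This value is attained by the transposed Efron–Morris estimator $\widetilde B_{EM}=Z-(p-n-1)(ZZ^T)^{-1}Z$.*

**Remark 1.** For $n+2\le p\le2n$, the proof shows that the largest regret of $\widetilde B_{EM}$ is $n(n+1)$. This exceeds every lower bound in (a), so a different approach is needed there.

## 3 Covariance shrinkage under the worst prior

Let $p/n\to c\in(0,\infty)$ and put $d=c-1$. Let $\mathcal M_c$ be the set of measures of total mass $c$ with compact support in $(0,1]$. These are the limits of $\mu_n=n^{-1}\sum_{i=1}^p\delta_{\tau_i}$, where the $\tau_i$ are the eigenvalues of $C$, when $\Omega$ stays bounded.

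We use the following results of Silverstein (1995) and Silverstein and Choi (1995). Suppose that $\Omega$ is bounded and $\mu_n\to\mu\in\mathcal M_c$. Then the spectral distribution $F_n$ of $ZZ^T/n$ converges almost surely to a compactly supported law $F$. For $z\in\mathbb C^+$, its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ is the unique solution in $\mathbb C^+$ of
$$z=-\frac1m+\int\frac{d\mu(\tau)}{\tau+m}.\tag{1}$$
It extends continuously to $x>0$, where we write $m=u+iv$, and $F$ has density $f=v/\pi$ there. Define
$$t=\int\tau\,d\mu,\qquad \phi(x)=\frac dx-2u(x),\qquad \Phi(\mu)=\int_0^\infty x\phi^2f\,dx,\qquad L(\mu)=t-\Phi(\mu).$$
The function $1/\phi$ is the oracle rule $\delta^*$ of Chakraborty and Xue (2026), and $L(\mu)/c$ is the minimum of their limiting loss $\mathbf L_1$.

### 3.1 The limit of the minimax regret

For $g\in C_c^\infty(0,\infty)$ let
$$\Lambda(g;F)=d\int g\,dF+\iint\frac{xg(x)-yg(y)}{x-y}\,dF(x)\,dF(y),\qquad \Psi(g;F)=2\Lambda(g;F)-\int xg^2\,dF,$$
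with the quotient extended continuously to the diagonal. The statistic $\Psi(g;F_n)$ estimates the risk saved by $Z\{I-g(S)\}$, divided by $n^2$. Given a finite set $\mathcal G$ of such functions, let $\widetilde B_{\mathcal G}=Z\{I-\hat g(S)\}$, where $\hat g$ maximizes $\Psi(\cdot\,;F_n)$ over $\mathcal G$.

**Theorem 3.1.** *If $p/n\to c\in(0,\infty)$, then*
$$\frac{\mathbf R^*_{n,p}}{np}\to\mathbf M(c):=\frac1c\sup_{\mu\in\mathcal M_c}L(\mu).$$
*For each $\epsilon>0$ there is a finite $\mathcal G$ such that $\limsup_n\sup_{\Omega\succeq0}\mathbf R(\widetilde B_{\mathcal G},\Omega)/(np)\le\mathbf M(c)+\epsilon$.*

The supremum over $\Omega$ is unrestricted, and $c=1$ is allowed.

### 3.2 An information inequality in the $p>n$ case

To evaluate $\mathbf M(c)$ we need a lower bound on $\Phi$. For $c\neq1$ put
$$s=\int_0^\infty\frac{f(x)}x\,dx,\qquad J=\frac{4\pi^2}3\int_0^\infty xf(x)^3\,dx .$$

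**Lemma 3.2.** *If $c\ne1$, then $\Phi=d^2s+J$. If $c<1$, then $t=(1-c)s$. If $c>1$, then $d(1+s)\ge t$.*

The first identity is known. It is the rectangular free Fisher information of Benaych-Georges (2009), and it appears in the risk formula of Troiani et al. (2022). The next inequality is our main technical result.

**Theorem 3.3.** *Let $c>1$ and $\mu\in\mathcal M_c$. Put $k=t-d$ and $K=d(1+s)$. If $k>0$, then*
$$J\ge\frac{d\,k^2}{K-k}.$$

**Example 1.** If $\Omega=0$, then $F$ is a Marchenko–Pastur law, $\phi=1$ on its support, and $\Phi=c$. Here $s=1/d$, $k=1$, $K=c$ and $J=1$, so equality holds.

**Corollary 3.4.** *Let $c>1$, and let $r=c-t$, the limit of $n^{-1}\operatorname{tr}\{\Omega(I+\Omega)^{-1}\}$. If $2-c\le r\le1$, then $L(\mu)\le r(c-r)$.*

In this range, then, no prior is harder than a strong low-rank signal with the same effective rank.

## 4 Minimax estimation of the coefficient matrix

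**Theorem 4.1.** *The limiting minimax regret per coefficient satisfies the following.*

*(a) $\mathbf M(c)=1-1/c$ for $c\ge2$.*

*(b) $\mathbf M(c)=c/4$ for $4/3\le c\le2$.*

*(c) $\mathbf M(c)>c/4$ for $0<c<4/3$.*

*(d) $\mathbf M(c)=c-\{\tfrac35(9\pi^2)^{1/3}+o(1)\}\,c^{4/3}$ as $c\to0$.*

The proofs also describe the hardest priors. In (a) and (b) they have rank $n$ and $p/2$, respectively, and diverging signal strength. Below $4/3$, the rank $p/2$ prior becomes strictly harder when a small fraction of large but finite eigenvalues is added. As $c\to0$, the expansion in (d) is attained by weak, full-rank priors whose eigenvalues are of order $c^{1/3}$.

For comparison, at $c=4/3$ the largest regret per coefficient is $1$ for least squares and $3/4$ for $\widetilde B_{EM}$. The minimax value is $1/3$.

## 5 Discussion

Counting the parameters of an unknown subspace gives the limiting worst-case price of learning the prior exactly when $p/n\ge4/3$. Below this ratio we have the variational formula and its expansion at zero, but no closed form. The finite-sample value for $p\le2n$ is also open. Our asymptotically minimax rule is selected by an estimate of risk, and we have not shown that the kernel rule of Chakraborty and Xue (2026) attains the same bound uniformly in $\Omega$.

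# Supplementary Material

## S.1 Proof of Theorem 2.1

(a) Donoho and Gavish (2014) give a related parameter-counting bound for fixed low-rank matrices. Here we let $A$ be $r\times(p-r)$ with independent $N(0,\alpha)$ entries and take $\Omega=\gamma[I,A]^T[I,A]$. Then $B=[\Xi,\Xi A]$, where $\Xi$ is $n\times r$ with independent $N(0,\gamma)$ entries. The risk with $\Omega$ known is at most $nr$.

Reveal $A$ for estimating the first block, and reveal $\Xi$ for estimating the second. The average risk of any estimator is then at least
$$n\,\mathbb E\operatorname{tr}\{(1+\gamma^{-1})I+AA^T\}^{-1}+(p-r)\,\mathbb E\operatorname{tr}\{\Xi^T\Xi(\Xi^T\Xi+\alpha^{-1}I)^{-1}\}.$$
Since $r\le n$, this tends to $nr+r(p-r)$ as $\gamma\to\infty$ and then $\alpha\to0$.

(b) Let $a=p-n-1\ge1$, $V=(ZZ^T)^{-1}Z$ and $\Pi=Z^TV$, which is a projection of rank $n$. The identity of Efron and Morris (1972), transposed, states that $\mathbb E\operatorname{tr}(E^TV)=a\,\mathbb E\|V\|_F^2$ for every $B$. Since $\mathbb E(E\mid Z)=ZC$, it gives $\mathbb E\operatorname{tr}(C\Pi)=a\,\mathbb E\|V\|_F^2$. Hence
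$$\begin{aligned}\mathbf R(\widetilde B_{EM},\Omega)&=\mathbb E\|ZC-aV\|_F^2=n\operatorname{tr}C-a\,\mathbb E\operatorname{tr}(C\Pi)\\&=n\,\mathbb E\operatorname{tr}\{C(I-\Pi)\}+(2n+1-p)\,\mathbb E\operatorname{tr}(C\Pi).\end{aligned}$$
Because $0\preceq C\preceq I$, this is at most $n(p-n)$ when $p\ge2n+1$. Part (a) with $r=n$ gives the matching lower bound. For $p\le2n$ the expression is largest at $C=I$, which proves Remark 1. ∎

## S.2 Proofs of Lemma 3.2 and Theorem 3.1

### S.2.1 Basic identities

If (1) has a solution $m_0\in\mathbb C^+$ at a real point $x>0$, then $m_0=m(x)$. Indeed, by the open mapping theorem, $m_0$ is a limit of solutions at points of $\mathbb C^+$ tending to $x$.

Multiplying (1) by $m$ gives
$$zm=-1+\int\frac{m\,d\mu}{\tau+m}=d-\int\frac{\tau\,d\mu}{\tau+m}.\tag{S.1}$$
Suppose $v(x)>0$. The imaginary part of (1) and the two parts of (S.1) yield
$$\int\frac{|m|^2d\mu}{|\tau+m|^2}=1,\qquad\int\frac{\tau\,d\mu}{|\tau+m|^2}=x,\qquad\int\frac{\tau^2d\mu}{|\tau+m|^2}=x\phi.\tag{S.2}$$
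By Cauchy–Schwarz in (S.1), and since $0<\tau\le1$ and $x\phi=d-2xu$,
$$|xm+1|\le\sqrt c,\qquad0\le\phi\le\min\{1,(1+\sqrt c)^2/x\}.\tag{S.3}$$
Thus $xf$ is bounded uniformly over $\mathcal M_c$. The part of $\Phi$ coming from outside $[1/M,M]$ is at most $(1+\sqrt c)^4/M$.

Finally, since $\Sigma\succeq I$, comparison with $\Sigma=I$ shows that $f=0$ on $(0,(1-\sqrt c)^2)$ and that $F(\{0\})=(1-c)_+$.

### S.2.2 Proof of Lemma 3.2

Let $\tilde m=\tilde u+iv$ be the Stieltjes transform of $f(x)\,dx$. Then $\phi=|d|/x-2\tilde u$. The functions $\tilde m^2$ and $z\tilde m^3$ are continuous on the closed upper half-plane and are $O(|z|^{-2})$, so their integrals over $\mathbb R$ vanish. Their imaginary parts give $\int\tilde uv=0$ and $3\int x\tilde u^2v=\int xv^3$. Expanding $\phi^2$ now gives $\Phi=d^2s+J$.

If $c<1$, then (S.1) gives $zm\tilde m=-\int\tau m(\tau+m)^{-1}d\mu$. As $z\to0$ we have $zm\to d$ and $m\to\infty$, so $ds=-t$.

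If $c>1$, then $m(0)=s$, and (S.1) gives
$$\int\frac{s\,d\mu}{\tau+s}=1,\qquad\int\frac{\tau\,d\mu}{\tau+s}=d.\tag{S.4}$$
Since $\tau\le1$, the second identity implies $d(1+s)\ge t$. ∎

### S.2.3 Three lemmas

**Lemma S.1.** *For $g\in C_c^\infty(0,\infty)$, uniformly in $\Omega$,*
$$\mathbb E\big|n^{-1}\operatorname{tr}\{CSg(S)\}-\Lambda(g;F_n)\big|\to0 .$$
*For $\mu\in\mathcal M_c$ we have $\Lambda(g;F)=\int xg\phi f$, and hence $\Psi(g;F)=\Phi(\mu)-\int x(\phi-g)^2f$.*

*Proof.* The map $V(Z)=Zg(S)$ applies $\sigma\mapsto\sigma g(\sigma^2/n)$ to the singular values. It is therefore Lipschitz in Frobenius norm with a constant depending only on $g$, and $\|V\|_F^2=O(n^2)$. The second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021) gives
$$\mathbb E\{\operatorname{tr}(CZ^TV)-\operatorname{div}V\}^2=\mathbb E\operatorname{tr}(VCV^T)+\mathbb E\operatorname{tr}\{(DV)^2\}=O(n^2).$$
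In terms of the eigenvalues $x_1,\dots,x_n$ of $ZZ^T/n$, the divergence formula of Candès et al. (2013) reads
$$\operatorname{div}V=(p-n)\sum_ig(x_i)+\sum_{i,j}\frac{x_ig(x_i)-x_jg(x_j)}{x_i-x_j}+\sum_ix_ig'(x_i).$$
Dividing by $n^2$ proves the first claim.

For the second, replace $(x-y)^{-1}$ by $(x-y)/\{(x-y)^2+h^2\}$ and let $h\to0$. The double integral in $\Lambda$ becomes $-2\int xg\,uf$. ∎

Letting $g$ increase to $1$ and using $\mathbb E\operatorname{tr}(CS)=p$, we also obtain $\int x\phi f=c$.

**Lemma S.2.** *For every $\epsilon>0$ there is a finite $\mathcal G\subset C_c^\infty(0,\infty)$ such that $\min_{g\in\mathcal G}\int x(\phi-g)^2f\le\epsilon$ for all $\mu\in\mathcal M_c$.*

*Proof.* We use a derivative bound of the type in Biane (1997). Put $\zeta=m/(\tau+m)$. Where $v>0$, equations (1), (S.1) and (S.2) give
$$\operatorname{Re}\frac{m^2}{m'}=\operatorname{Re}\int(|\zeta|^2-\zeta^2)\,d\mu=2\int(\operatorname{Im}\zeta)^2d\mu\ge\frac{2x^2v^2}c .$$
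Thus $v^2|m'|$ is bounded on $[1/M,M]$, uniformly in $\mu$. For fixed $h>0$, the functions $\phi\min(1,v^3/h)$ are therefore uniformly bounded and Lipschitz on that interval. Extended by zero, they form a precompact subset of $L^2(dx)$.

By (S.3), these functions approximate $\phi$ in $L^2(xf\,dx)$ uniformly in $\mu$, if we first take $M$ large and then $h$ small. Since $xf$ is uniformly bounded, a sufficiently fine finite $L^2(dx)$ net of smooth functions serves as $\mathcal G$. ∎

**Lemma S.3.** *Write $Z=WC^{-1/2}$ with $W$ standard Gaussian. Let $F_n^\delta$ be obtained from the same $W$ after replacing each $\tau_i$ by $\max(\tau_i,\delta)$. Given $g$ and $\epsilon>0$, for all small enough $\delta$,*
$$\sup_\Omega\,\mathbb P\{|\Psi(g;F_n)-\Psi(g;F_n^\delta)|>\epsilon\}\to0 .$$

*Proof.* We may take $C$ diagonal. Lower the modified eigenvalues back to their original values one at a time, and follow $H=(I+ZZ^T/n)^{-1}$, which decreases in the Loewner order.

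At a given step, let $w$ be the relevant column of $W$, let $H_-$ be $H$ with that column omitted, and put $a=w^TH_-w/n$. By the Sherman–Morrison formula and $H_-\preceq I$, the trace of $H$ drops by
$$\frac{w^TH_-^2w}n\Big(\frac1{\tau+a}-\frac1{\delta+a}\Big)\le\frac\delta a .$$
Since $w$ is independent of $H_-$, the chi-square tail bound gives $a\ge n^{-1}\operatorname{tr}H_--\sqrt\delta$ at every step, with probability at least $1-pe^{-n\delta/4}$.

On this event, a step starting from $\operatorname{tr}H\ge2n\sqrt\delta$ costs at most $\sqrt\delta$, because $H_-\succeq H$. All the remaining steps together cost at most $2n\sqrt\delta$. The ordered eigenvalues therefore satisfy
$$n^{-1}\sum_i|(1+x_i)^{-1}-(1+x_i^\delta)^{-1}|\le(2+p/n)\sqrt\delta .$$
The claim follows because the integrands in $\Psi$ are bounded and uniformly continuous in $(1+x)^{-1}$ and $(1+y)^{-1}$. ∎

### S.2.4 Proof of Theorem 3.1

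*Upper bound.* Take $\mathcal G$ from Lemma S.2. Expanding the square and applying Lemma S.1 to each element of $\mathcal G$ gives, uniformly in $\Omega$,
$$n^{-2}\mathbf R(\widetilde B_{\mathcal G},\Omega)=n^{-1}\operatorname{tr}C-\mathbb E\max_{g\in\mathcal G}\Psi(g;F_n)+o(1).$$
Choose $\delta$ so that Lemma S.3 applies to every $g\in\mathcal G$. Any sequence of priors has a subsequence along which the truncated measures converge to some $\mu\in\mathcal M_c$. Truncation increases $\operatorname{tr}C$, and
$$\max_g\Psi(g;F_n^\delta)\to\max_g\Psi(g;F)\ge\Phi(\mu)-\epsilon .$$
Since $\Psi$ is bounded, the normalized regret has upper limit at most $L(\mu)+2\epsilon$ along that subsequence.

*Lower bound.* Fix $\mu\in\mathcal M_c$. Give $C$ deterministic eigenvalues in the support of $\mu$ with $\mu_n\to\mu$, and Haar distributed eigenvectors. With $\bar C=\mathbb E(C\mid Z)$,
$$\mathbf R^*_{n,p}\ge\mathbb E\|Z(C-\bar C)\|_F^2=n\operatorname{tr}C-\mathbb E\|Z\bar C\|_F^2 .$$

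Work in an eigenbasis of $S$, with eigenvalues $\lambda_i$. The posterior density with respect to the prior is proportional to $\exp(-n\sum_i\lambda_iC_{ii}/2)$. Invariance under sign changes shows that $\bar C$ is diagonal.

We next use a classical ordering argument; compare Sheena and Takemura (1992). Pair each $C$ with the matrix obtained by exchanging coordinates $i$ and $j$. If $\lambda_i\le\lambda_j$, the member with $C_{ii}\ge C_{jj}$ has at least as much weight as the other. Hence $\bar C_{ii}=\bar\phi_n(\lambda_i)$ for a nonincreasing function $\bar\phi_n$ with values in $[0,1]$.

Conditioning on $Z$ in Lemma S.1 gives $\int xg\bar\phi_n\,dF_n\to\int xg\phi f$ in probability. Along a subsequence of any given subsequence, this holds almost surely for a countable dense family of $g$. We may also assume that $F_n\to F$ with bounded supports.

Fix such an outcome. By Helly's theorem, every further subsequence of $\bar\phi_n$ has a pointwise limit point $\bar\phi$. It is monotone and $F$ has no positive atoms, so we may pass to the limit in the integrals. This shows that $\bar\phi=\phi$ almost everywhere on $\{f>0\}$, and then that $\int x\bar\phi_n^2\,dF_n\to\Phi(\mu)$.

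The last integral equals $n^{-2}\|Z\bar C\|_F^2$. It is at most $n^{-1}\operatorname{tr}S$, which is uniformly integrable. Therefore $\liminf n^{-2}\mathbf R^*_{n,p}\ge L(\mu)$. ∎

## S.3 Proof of Theorem 3.3

We cut the singular value density into horizontal layers. The mass above each level is bounded below by a difference of two critical values of an explicit function of two variables. That function is linear in the spectral distribution of the signal. Its variables come from the information-plus-noise equation of Dozier and Silverstein (2007), and we verify the identities we need directly.

**Step 1: the signal spectrum.** Put $\ell=1/\tau-1\ge0$. Let $\nu$ be the limiting spectral distribution of $BB^T/n$, which has compact support, and let $G(\omega)=\int(\beta-\omega)^{-1}d\nu(\beta)$. By Silverstein (1995), for $\omega\notin[0,\infty)$,
$$\omega=-\frac1G+\int\frac{\ell\,d\mu}{1+\ell G}.\tag{S.5}$$
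For $\omega<0$ this reads $1+\omega G=\int\ell G(1+\ell G)^{-1}d\mu$. The two sides are monotone in opposite directions, so there is only one positive solution. Substitution, using (S.4) for the second value, gives
$$G(-k)=1,\qquad G(-K)=\frac s{1+s}=1-\frac dK.\tag{S.6}$$
For $z,\omega\notin[0,\infty)$ we also have
$$\begin{aligned}\int\log(x-z)\,dF&=\int\log(1+m/\tau)\,d\mu-\log m-zm-1,\\ \int\log(\beta-\omega)\,d\nu&=\int\log(1+\ell G)\,d\mu-\log G-\omega G-1 .\end{aligned}\tag{S.7}$$
In each line the two sides have the same derivative, and their difference vanishes at $-\infty$.

**Step 2: two critical points.** Fix $0<\eta<\sqrt k$. For real $a_1,a_2$ put $\omega_j=a_j+i\eta$, $q_j=|\omega_j|^2$ and $\omega=\omega_1\omega_2\notin[0,\infty)$. With principal arguments, define the smooth function
$$\Gamma(a_1,a_2)=\eta(a_1+a_2)+d\arg\omega_2+\int\arg(\beta-\omega)\,d\nu(\beta).$$
Let
$$D=|\beta-\omega|^2=(q_1+\beta)(q_2+\beta)-\beta(a_1+a_2)^2 .$$
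Differentiation gives
$$\begin{aligned}\partial_1\Gamma&=\operatorname{Im}\{\omega_2(1-G)\}=\eta\Big(1-\int\frac{q_2+\beta}D\,d\nu\Big),\\ \partial_2\Gamma&=\operatorname{Im}\Big\{\omega_1(1-G)+\frac d{\omega_2}\Big\}=\eta\Big(1-\frac d{q_2}-\int\frac{q_1+\beta}D\,d\nu\Big).\end{aligned}\tag{S.8}$$
Put $\rho_1=\sqrt{k-\eta^2}$ and $\rho_2=\sqrt{K-\eta^2}$, noting that $K\ge t>k$. Since $D\le(q_1+\beta)(q_2+\beta)$, the values in (S.6) imply
$$\partial_1\Gamma\le0\ \text{ if }a_1=\pm\rho_1,\qquad\partial_2\Gamma\le0\ \text{ if }a_2=\rho_2.\tag{S.9}$$

On $[\rho_1,\infty)\times[\rho_2,\infty)$ the function $\Gamma$ tends to infinity, so it has a minimizer $P_+$. By (S.9), this is a critical point even if it lies on the boundary.

Now consider the quadrant $a_1\le0\le a_2$. There $D/(q_2+\beta)$ has $a_1$-derivative $2(q_2a_1-\beta a_2)/(q_2+\beta)\le0$. Similarly, $D/(q_1+\beta)$ is nondecreasing in $a_2$. By (S.8), $\Gamma$ is concave in $a_1$ and convex in $a_2$.

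On this quadrant we also have $D\ge q_1q_2$. For large $M$, it follows that $\partial_1\Gamma>0$ when $a_1=-M$, and $\partial_2\Gamma>0$ when $a_2=M$. The minimax theorem gives a saddle point $P_-=(a_1^-,a_2^-)$ in $[-M,-\rho_1]\times[\rho_2,M]$, maximizing in $a_1$ and minimizing in $a_2$. The signs of the derivatives on the four sides force $P_-$ to be critical. By construction,
$$\Gamma(P_-)-\Gamma(P_+)\ge\Gamma(-\rho_1,a_2^-)-\Gamma(\rho_1,a_2^-).\tag{S.10}$$

**Step 3: the critical values.** Consider either critical point. By (S.8), the numbers
$$y=\omega_2(1-G),\qquad y'=\omega_1(1-G)+d/\omega_2$$
are real. They satisfy $y'\omega_2=y\omega_1+d$, so $y'=y$ and $y(a_2-a_1)=d$. Subtracting the two critical equations gives $d/q_2=(q_2-q_1)\int D^{-1}d\nu$. Hence $a_2>|a_1|$ and $y>0$.

Put $x=y^2=\omega(1-G)^2+d(1-G)$ and $m=G/(1-G)=\omega_2/y-1\in\mathbb C^+$. Then
$$\frac1{\tau+m}=(1-G)\Big\{1+\frac{\ell(1-G)}{1+\ell G}\Big\}.$$
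Together with (S.5), this shows that $m$ solves (1) at $x$. By Section S.2.1, $m=m(x)$.

Let $z\to x$ in (S.7) and subtract the imaginary parts of the two lines. We have $1+m/\tau=(1+\ell G)(1+m)$ and $m=G(1+m)$. Arguments add in these products, because the factors have arguments in $[0,\pi)$ and the products lie in $\mathbb C^+$. Thus
$$-\pi F(x)-\int\arg(\beta-\omega)\,d\nu=d\arg\omega_2-\operatorname{Im}(xm-\omega G).$$
Since $xm=y\omega_2-x$ and $\omega G=\omega-y\omega_1$, the last imaginary part equals $\eta(2y-a_1-a_2)$. Writing $y_\pm$ for the value of $y$ at $P_\pm$, we conclude that
$$\Gamma(P_\pm)=2\eta y_\pm-\pi F(y_\pm^2).\tag{S.11}$$

We next check that $y_-<y_+$. Expanding $\tau|\tau+m|^2$ and using $\tau^3\le\tau^2$, we get from (S.2)
$$t\le x\phi+2ux\phi+x|m|^2 .$$
Put $w=yu$ and $\xi=y(1-\phi)\ge0$. Since $d=x\phi+2xu$ and $yv=\eta$, this inequality becomes $w(w-2\xi)\ge k-\eta^2>0$. Moreover,
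$$a_1=\xi-w,\qquad d/y-y=2w-\xi .$$
If $w<0$, then $a_1>0$ and $x>d$. Otherwise $w>2\xi$, and then $a_1<0$ and $x<d$. Hence $y_-<\sqrt d<y_+$.

The derivative of $2\eta y-\pi F(y^2)$ is $2\{\eta-yv(y^2)\}$, so (S.11) gives
$$2\int_0^\infty\{yv(y^2)-\eta\}_+\,dy\ge\Gamma(P_-)-\Gamma(P_+).\tag{S.12}$$

**Step 4: an angle comparison.** The right side of (S.10) equals $\int\Theta\,d\nu-2\eta\rho_1$. Here $\Theta\in(0,\pi)$ is the angle subtended by the segment $[-\rho_1,\rho_1]+i\eta$ at the point $\beta/\omega_2$, where $\omega_2=a_2^-+i\eta$. It is the argument of
$$\{\beta+(\rho_1-i\eta)\omega_2\}\{\beta-(\rho_1-i\eta)\bar\omega_2\}.$$
Multiplying out gives
$$2\eta\rho_1\cot\Theta=2\eta^2-k+\frac{\beta(\beta+k)}{\beta+q_2}.$$
The angle subtended by the same segment at a real point $b$ satisfies this formula with $b^2$ as the last term. Since $q_2\ge K$,
$$\Theta\ge\int_{-\rho_1}^{\rho_1}\frac{\eta\,da}{(a-b)^2+\eta^2},\qquad b^2=\frac{\beta(\beta+k)}{\beta+K}.\tag{S.13}$$
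The point $b$ does not depend on $\eta$.

**Step 5: summing the layers.** Combine (S.10), (S.12) and (S.13), multiply by $8\eta/\pi$, and integrate over $0<\eta<\sqrt k$. The left side is at most
$$\frac8{3\pi}\int_0^\infty y^3v(y^2)^3\,dy=J .$$
On the right, the term $2\eta\rho_1$ integrates to $k^2$. The other term is an integral over a half-disc of radius $\sqrt k$. We evaluate it in polar coordinates using
$$\int_0^\pi\frac{R^2\sin^2\vartheta}{R^2-2Rb\cos\vartheta+b^2}\,d\vartheta=\frac\pi2\min(1,R^2/b^2).$$
The result is
$$J\ge k\int\chi(b^2/k)\,d\nu-k^2,\qquad\chi(z)=\begin{cases}2-z,&z\le1,\\1/z,&z\ge1.\end{cases}$$

Write $b^2/k=\theta\zeta$, where $\theta=\beta/(\beta+K)<1$ and $\zeta=1+\beta/k\ge1$. Since $z\chi(z)$ is nondecreasing, $\zeta\chi(\theta\zeta)\ge2-\theta$. Hence
$$k\chi(b^2/k)\ge\frac{k^2}{\beta+k}\Big(1+\frac K{\beta+K}\Big).$$
Integrating and using (S.6), we obtain
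$$J\ge k^2K\,\frac{G(-k)-G(-K)}{K-k}=\frac{dk^2}{K-k}.\qquad∎$$

## S.4 Proofs of Corollary 3.4 and Theorem 4.1

For $c>1$ put $\Delta=K-k$. Lemma 3.2 gives
$$\Delta\ge d,\qquad\Phi=dk-d^2+d\Delta+J.\tag{S.14}$$

### S.4.1 Proof of Corollary 3.4

Here $k=1-r\in[0,d]$. By Theorem 3.3, which is trivial when $k=0$,
$$d\Delta+J\ge d(\Delta+k^2/\Delta)\ge d^2+k^2 .$$
The second inequality holds because $\Delta\ge d\ge k$. Thus $\Phi\ge kt$ and $L\le t(1-k)=r(c-r)$. ∎

### S.4.2 Proof of Theorem 4.1(a) and (b)

Let $4/3\le c\le2$ and $e=1-c/2$, so that $0\le e\le d$. We have
$$J\ge2ek-e^2\Delta/d .$$
For $k>0$ this follows from Theorem 3.3 and the arithmetic–geometric mean inequality. For $k\le0$ it is trivial. Since $t=k+d$ and $1-d=2e$, (S.14) yields
$$L=cd+2ek-d\Delta-J\le cd-(d-e^2/d)\Delta\le cd-d^2+e^2=c^2/4 .$$
Theorem 2.1(a) with $r=\min(n,\lfloor p/2\rfloor)$ gives the matching lower bound. This proves (b), including $c=2$. For $c>2$, part (a) follows from Theorem 2.1(b). ∎

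### S.4.3 Proof of Theorem 4.1(c)

Let $c<4/3$, $e=1-c/2$ and $\kappa=c/(2-c)<2$. Then $e(1+\kappa)=1$ and $e(\kappa-1)=d$.

*Reduction to $\mathcal M_\kappa$.* For $\mu'\in\mathcal M_\kappa$ consider $\mu=e\mu'+(1-e)\delta_{\tau_0}\in\mathcal M_c$, and let $\tau_0\to0$. Fix $x>0$. By (S.3), $m(x)$ is bounded whenever $v(x)>0$. Any limit point in $\mathbb C^+$ solves (1) for $\mu'$ at $x/e$. Thus
$$\limsup\,(\phi^2f)_\mu(x)\le(\phi^2f)_{\mu'}(x/e).$$
The uniform bounds after (S.3) and Fatou's lemma give $\limsup\Phi(\mu)\le e^2\Phi(\mu')$. Therefore
$$c\,\mathbf M(c)\ge e^2\{(1+\kappa)t(\mu')-\Phi(\mu')\}.\tag{S.15}$$

*A perturbation.* Take $\mu'=(\kappa-\epsilon)\delta_1+\epsilon\delta_\tau$, with $\tau=1/(1+\ell)$ and $\ell>\sqrt\kappa$ fixed. All quantities below refer to $\mu'$. Since $\int x\phi f=\kappa$ and $\int xf=\kappa+\epsilon\ell$,
$$t=\kappa-\frac{\epsilon\ell}{1+\ell},\qquad\Phi=\kappa-\epsilon\ell+\int x(1-\phi)^2f .$$
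By (S.2), wherever $f>0$,
$$0\le1-\phi\le\frac{\epsilon|1+m|^2}{(\kappa-\epsilon)|\tau+m|^2}.$$
The points with $|\tau+m|>\epsilon^{1/5}$ therefore contribute $O(\epsilon^{6/5})$ to the last integral.

At the remaining points, $m\to-\tau$ uniformly as $\epsilon\to0$. The first identity in (S.2) gives $\epsilon/|\tau+m|=O(\sqrt\epsilon)$ there. Hence (1) implies, uniformly over these points,
$$x\to\frac{(1+\ell)(\ell+\kappa)}\ell>(1+\sqrt\kappa)^2,\qquad x(1-\phi)\to\frac{\ell^2-\kappa}\ell .$$
These limits agree with the single-spike formulas of Gavish and Donoho (2017). By eigenvalue interlacing with the case $\Sigma=I$, the mass of $F$ above $(1+\sqrt\kappa)^2$ is at most $\epsilon$. Consequently,
$$\int x(1-\phi)^2f\le\frac{\epsilon(\ell^2-\kappa)^2}{\ell(\ell+1)(\ell+\kappa)}+o(\epsilon).$$
Substituting in (S.15) and using $e\kappa=c/2$ gives
$$c\,\mathbf M(c)\ge\frac{c^2}4+\epsilon e^2\,\frac{\kappa\{(2-\kappa)\ell^2-\kappa\}}{\ell(\ell+1)(\ell+\kappa)}+o(\epsilon).$$
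Since $\kappa<2$, the coefficient of $\epsilon$ is positive for large $\ell$. ∎

### S.4.4 Proof of Theorem 4.1(d)

Let $c<1$ and $\alpha=(9\pi^2c)^{1/3}$, so that $\sqrt c=o(\alpha)$ as $c\to0$. The function $\bar f=f/c$ is a probability density. Lemma 3.2 gives $L=ct-J$, and hence
$$1-\frac L{c^2}=1-\frac tc+\frac J{c^2}=\int\Big(1-\frac{1-c}x\Big)\bar f+\frac{4\pi^2c}3\int x\bar f^3.\tag{S.16}$$
We must show that the infimum of (S.16) over $\mu$ is $\{3/5+o(1)\}\alpha$.

*Lower bound.* Put $U(x)=\alpha-1+(1-c)/x$. Maximizing over the value of $\bar f(x)$ gives
$$U\bar f-\frac{4\pi^2c}3x\bar f^3\le\frac{U_+^{3/2}}{3\pi\sqrt{cx}}.$$
Since $\bar f$ vanishes below $(1-\sqrt c)^2$ and $\alpha^{3/2}=3\pi\sqrt c$, the quantity (S.16) is at least
$$\alpha-\int_{(1-\sqrt c)^2}^\infty\frac{U_+^{3/2}}{3\pi\sqrt{cx}}\,dx=\{3/5+o(1)\}\alpha .$$

*Upper bound.* Let $h(w)=\frac32\sqrt{1-w}$ on $[0,1]$ and $h=0$ elsewhere. Give $\mu$ the density $c\alpha^{-1}h\{(1-\tau)/\alpha\}$. Then $1-t/c=2\alpha/5$.

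Where $f>0$, comparison with scalar covariances gives $x=1+O(\alpha)$, and (S.3) gives $m=-1/x+O(\sqrt c)$. The first identity in (S.2) reads
$$f(x)=\frac{|m|^2}\pi\int\frac{v\,d\mu(\tau)}{(\tau+u)^2+v^2}.$$
The integral is a Poisson average of width $v=o(\alpha)$, centered at $1/x+o(\alpha)$. Thus the functions $\alpha\bar f(1+\alpha w)$ are uniformly bounded and have uniformly bounded support. Their upper limit is at most $h(w)$ for every $w\neq0$. By Fatou's lemma,
$$\frac J{c^2}\le\{1+o(1)\}\frac{4\pi^2c}{3\alpha^2}\int h^3=\{1/5+o(1)\}\alpha .$$
Adding the two terms of (S.16) completes the proof. ∎
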